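# GAUSSIAN FLUCTUATIONS OF SUBMODULAR FUNCTIONS WITH BOUNDED DIFFERENCES AT TYPICAL DENSITIES

Claude

*Autonomous unpublished manuscript*

### FLUCTUATIONS GAUSSIENNES DES FONCTIONS SOUS-MODULAIRES À DIFFÉRENCES BORNÉES POUR DES DENSITÉS TYPIQUES

ABSTRACT. – Let $f$ be a submodular function of $N$ independent Bernoulli($p$) variables, with first differences in $[0,1]$ and standard deviation $\sigma(p)$. We prove that the Wasserstein and Kolmogorov distances from the standardised law of $f$ to the normal law, averaged over $p\in(0,b)$, are at most an absolute constant divided by $\sigma(b)$. This order is optimal, and the second differences need not be small. If $f$ is integer valued, for instance the rank function of a matroid, the same bound holds in total variation with respect to a discretised normal law. Outside a set of densities of controlled measure, we obtain Gaussian estimates of the log-Laplace transform and tail estimates of Cramér type. A non-monotone submodular function with differences in $[-1,1]$ is still nearly Gaussian wherever its variance is large, apart from a small set of densities. Finally, for i.i.d. bits, Catoni's Laplace transform estimate remains true on average over $p$ when the second differences are bounded only from above.

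MSC: 60F05; 60E15; 60F10; 05B35

Keywords: Submodular functions; Berry–Esseen bounds; Deviation inequalities; Harris inequality; Stein's method

RÉSUMÉ. – Pour toute fonction sous-modulaire de variables de Bernoulli i.i.d. dont les différences premières sont dans $[0,1]$, nous établissons une borne de Berry–Esseen d'ordre optimal, en moyenne sur le paramètre. Hors d'un ensemble de paramètres de mesure contrôlée, nous estimons aussi sa transformée de Laplace et ses déviations modérées. Des résultats plus faibles subsistent sans monotonie.

## Introduction

When is a function $f(X_1,\dots,X_N)$ of independent random variables nearly Gaussian? Catoni [3] gave a non-asymptotic answer in terms of finite differences. Suppose that those of order one are $O(N^{-1/2})$ and those of order two are $O(N^{-3/2+\zeta})$. Then the log-Laplace transform of $f$ at $\lambda$ is within $O(|\lambda|^3N^{\zeta-1/2})$ of that of the Gaussian law with the same mean and variance. He also observed that at $\zeta=1/2$ the functions $g(N^{-1/2}\sum_i X_i)$ violate the central limit theorem.

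Take the $X_i$ in this example to be Bernoulli($p$), and let the density $p$ vary. To violate the central limit theorem at every $p$, the function $g$ must keep bending. Being Lipschitz, it must then bend in both directions. A concave $g$ can spoil only a few densities. We show that this is a general phenomenon: *at typical densities, the sign of the second differences can replace their size.*

A function on $\{0,1\}^N$ with nonpositive second differences is called submodular. Assume in addition that its first differences lie in $[0,1]$. Our main result is that the Wasserstein distance $d_W(p)$ from its standardised law to the normal law satisfies
$$
\frac1b\int_0^b d_W(p)\,dp\leqslant\frac{4}{\sigma(b)},\qquad 0<b<1,
$$
where $\sigma(b)$ is the standard deviation at density $b$. The Kolmogorov distance obeys the same bound with another absolute constant. So, on average over $p$, the Berry–Esseen theorem extends from sums to this whole class, at the same rate. The dimension does not appear, and the variance may diverge arbitrarily slowly.

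The general results that followed [3] rely on second differences that are small or localised. This is so for Maurer's Bernstein inequality [11], and for the normal approximation bounds of Chatterjee [4] and the second order Poincaré inequalities of [7,10,19]. Nonnegative functions in our class are known to concentrate at the scale $\sqrt{\mathbb E f}$ [1,2], but this gives no limit law. Central limit theorems for particular submodular functions, such as the one given by the number of percolation clusters in a box [17], hold at every $p$ but use the geometry of the model.

The closest hypotheses to ours are those of Nourdin, Peccati and Yang [16], who prove variance bounds for increasing concave Poisson functionals, and of Tanguy [18]. Tanguy combines Harris' inequality with semigroup interpolation to obtain one-sided deviation bounds, with the true variance, for smooth functions whose derivatives have a sign. We know of no earlier central limit theorem for the class of submodular functions.

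Our proofs use the discrete Malliavin–Stein kernel $T$, essentially that of [15], whose mean is the variance. The usual route is to bound the variance of $T$. Here $T$ is a *monotone* function, both of the configuration and of $p$. Correlation inequalities [9,13] therefore bound its dependence on $f$ by the derivative of $\sigma^2(p)/p$, and the resulting error integrates exactly in $p$.

Section 1 proves the Berry–Esseen bounds. Section 2 treats the Laplace transform and the tails. Section 3 removes the monotonicity of $f$ and returns to Catoni's estimate.

## 1. Monotone submodular functions

Let $X=(X_1,\dots,X_N)$ be independent Bernoulli variables of parameter $p\in(0,1)$. Put $q=1-p$ and $S=\sum_iX_i$. Expectation is written $\mathbb E_p$, or simply $\mathbb E$. Monotonicity on $\{0,1\}^N$ refers to the coordinatewise order. For a function $G$ on $\{0,1\}^N$, let
$$
\Delta_iG(x)=G(x_1,\dots,x_{i-1},1,x_{i+1},\dots,x_N)-G(x_1,\dots,x_{i-1},0,x_{i+1},\dots,x_N).
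$$

Throughout, $f$ is a non-constant function on $\{0,1\}^N$, and $f(X)$ has mean $m=m(p)$ and standard deviation $\sigma=\sigma(p)$. We put $Z=f(X)-m$ and $W=Z/\sigma$. Let $\Gamma$ be a standard normal variable, with distribution function $\Phi$, and let
$$
d_W(p)=\sup_{\mathrm{Lip}(g)\leqslant1}|\mathbb E_pg(W)-\mathbb Eg(\Gamma)|,\qquad d_K(p)=\sup_y|\mathbb P_p(W\leqslant y)-\Phi(y)|.
$$
When $f$ is integer valued, $d_{TV}(p)$ denotes the total variation distance between the laws of $f(X)$ and $\lfloor m+\sigma\Gamma\rfloor$. The constant $K$, and those implied by $O(\cdot)$, are absolute.

In this section and the next we assume that, for all $i$ and $j$,
$$
0\leqslant\Delta_if\leqslant1,\qquad\Delta_i\Delta_jf\leqslant0.\tag{H}
$$

Identify $x$ with the set $A=\{i:x_i=1\}$. The following functions satisfy (H):

- the rank of $A$ in any matroid, and hence minus the number of clusters of bond percolation on any finite graph;
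- the volume, or the Newtonian capacity, of $\bigcup_{i\in A}E_i$, for compact sets $E_i\subset\mathbb R^3$ of volume, or capacity, at most one;
- the entropy in base two of $(Y_i)_{i\in A}$, for arbitrarily dependent bits $Y_i$;
- $\log\det(I+\sum_{i\in A}y_iy_i^{\mathsf T})$, for vectors $y_i$ of norm at most one.

THEOREM 1.1. – *Assume* (H) *and put*
$$
\varepsilon(p)=\min\Bigl\{4\,\frac{d}{dp}\Bigl(\frac p{\sigma(p)}\Bigr),\ \frac2{\sigma(p)}-\mathbb E_p(W^3)\Bigr\}.
$$
*For every $p\in(0,1)$,*
$$
d_W(p)\leqslant\varepsilon(p),\qquad d_K(p)\leqslant K\varepsilon(p).\tag{1}
$$
*Consequently, for every $b\in(0,1)$,*
$$
\frac1b\int_0^bd_W(p)\,dp\leqslant\frac4{\sigma(b)},\qquad\frac1b\int_0^bd_K(p)\,dp\leqslant\frac{4K}{\sigma(b)}.\tag{2}
$$
*If $f$ is integer valued, the bounds on $d_K$ also hold for $d_{TV}$.*

Since $N$ does not appear, the result passes to Poisson processes.

COROLLARY 1.1. – *Let $\nu$ be a finite measure on a measurable space, and let $\eta_\theta$ be a Poisson process of intensity $\theta\nu$. Let $F$ be a measurable function of finite configurations. Assume that $F(\eta+\delta_z)-F(\eta)$ lies in $[0,1]$ and does not increase when points are added to $\eta$. Define $\sigma(\theta)$, $d_W(\theta)$ and $d_K(\theta)$ from $F(\eta_\theta)$, and assume that $\sigma>0$. Then* (2) *holds for every $b>0$, with $\theta$ in place of $p$.*

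*Remark* 1.1. – Let $(f_n)$ satisfy (H), in arbitrary dimensions, and suppose that $\sigma_n(b)\to\infty$ for a single $b$. Then the distance to the normal law tends to zero in measure on $(0,b)$. It tends to zero almost everywhere if $\sum_n\sigma_n(b)^{-1}<\infty$. At a prescribed density, (1) gives a third moment theorem: asymptotic normality holds as soon as $\sigma_n\to\infty$ and $\mathbb E(W_n^3)\to0$.

*Remark* 1.2. – The order of (2) is optimal. By Chebyshev's inequality, an integer valued $f$ has an atom of mass at least a constant times $(1+\sigma)^{-1}$. For $f=S$, $b\leqslant1/2$ and $\sigma(b)\geqslant1$, the distance $d_K$ is therefore at least of order $1/\sigma(b)$ on all of $(0,b)$.

*Remark* 1.3. – Exceptional densities do occur. Recall that a continuous increasing function of $\Gamma$ is Gaussian only if it is affine. For $f=\frac12(S+\min\{S,N/4\})$, it follows that $d_K$ stays bounded away from zero when $|p-1/4|\leqslant N^{-1/2}$. The length of this window is of order $1/\sigma(1/2)$, the largest order that (2) allows.

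The sign condition is needed as well. With $g(t)=(2t+\sin t)/3$, the function $\sqrt N\,g(S/\sqrt N)$ has differences in $[0,1]$ and variance of order $N$, and it is asymptotically Gaussian at no $p$.

*Proof of Theorem* 1.1. – We use three standard tools.

The first is a covariance formula. Keep each coordinate of $x$ with probability $s$, redraw the others from the Bernoulli($p$) law, and let $P_sG(x)$ be the mean of $G$ at the resulting point. Put $R_p=\int_0^1P_s\,ds$. Let $D_iG=(1-x_i)\Delta_iG$ be the change in $G$ when $x_i$ is set to $1$. Then
$$
\operatorname{Cov}(F,G)=pq\sum_i\mathbb E[\Delta_iG\cdot R_p\Delta_iF]=p\sum_i\mathbb E[D_iG\cdot R_p\Delta_iF].\tag{3}
$$
The first equality is checked on the orthonormal basis $e_A=\prod_{i\in A}(x_i-p)/\sqrt{pq}$, for which $\sqrt{pq}\,\Delta_ie_A=\mathbf 1(i\in A)e_{A\setminus\{i\}}$ and $R_pe_A=e_A/(1+|A|)$. The second holds because neither $\Delta_iG$ nor $R_p\Delta_iF$ depends on $x_i$. In particular,
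$$
\operatorname{Cov}(S,G)=pq\sum_i\mathbb E\Delta_iG=pq\,\frac d{dp}\mathbb E_pG.\tag{4}
$$

The second tool is Harris' inequality [9], which says that nondecreasing functions are nonnegatively correlated. We use it in the form given by Newman [13]: if $F^*\pm F$ and $G^*\pm G$ are nondecreasing, then
$$
|\operatorname{Cov}(F,G)|\leqslant\operatorname{Cov}(F^*,G^*).\tag{5}
$$
To see this, add the inequalities $\operatorname{Cov}(F^*+F,G^*-G)\geqslant0$ and $\operatorname{Cov}(F^*-F,G^*+G)\geqslant0$, and then change the sign of $F$.

The third tool is Stein's equation
$$
H'(w)-wH(w)=g(w)-\mathbb Eg(\Gamma).
$$
By [5, Lemmas 2.3 and 2.4], it has an absolutely continuous solution with the following properties, where $H'$ is defined everywhere by the equation.

- If $g$ is $1$-Lipschitz, then $H'$ is $2$-Lipschitz.
- If $0\leqslant g\leqslant1$, then $|H|\leqslant2$ and $|H'|\leqslant2$.
- If $g=\mathbf 1_{(-\infty,y]}$, then $wH(w)$ is nondecreasing and $|wH(w)|\leqslant1$.

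Now put
$$
u_i=R_p\Delta_if,\qquad T_p=p\sum_iu_iD_if,\qquad\tau=\frac{T_p}{\sigma^2},\qquad v(p)=\frac{\sigma^2(p)}p,\qquad\gamma=-\operatorname{Cov}(W,\tau).
$$
By (3), $\mathbb E\tau=1$.

LEMMA 1.1. – (a) *$T_p$ is nonnegative and nonincreasing on $\{0,1\}^N$, and $v$ is nonincreasing on $(0,1)$. For every $p'\in(0,1)$, the mean $\mathbb E_{p'}T_p$ lies between $pv(p)$ and $pv(p')$.*

(b) *We have $\gamma\geqslant0$ and, for Lipschitz functions $\varphi$ and $\xi$,*
$$
|\operatorname{Cov}(\varphi(W),\xi(\tau))|\leqslant\mathrm{Lip}(\varphi)\,\mathrm{Lip}(\xi)\,\gamma.
$$

(c) *The quantity $\varepsilon_0=\sigma^{-1}+2\gamma$ is at most $\varepsilon(p)$.*

*Proof.* – (a) By (H), $\Delta_if$ and $D_if$ are nonnegative and nonincreasing. The random point defining $P_s$ increases stochastically with $x$ and with $p$. Hence $u_i$, and therefore $T_p/p$, is nonnegative and nonincreasing in both $x$ and $p$. For $p'>p$ this gives
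$$
v(p')=\mathbb E_{p'}(T_{p'}/p')\leqslant\mathbb E_{p'}(T_p/p)\leqslant\mathbb E_p(T_p/p)=v(p).
$$
For $p'<p$ the inequalities are reversed.

(b) Both $W$ and $-\tau$ are nondecreasing. Apply (5) with $F^*=\mathrm{Lip}(\varphi)W$ and $G^*=-\mathrm{Lip}(\xi)\tau$.

(c) Since $S-f$ is nondecreasing, Harris' inequality, (4) and (a) give
$$
\sigma^3\gamma=-\operatorname{Cov}(f,T_p)\leqslant-\operatorname{Cov}(S,T_p)=-pq\,\frac{\partial}{\partial p'}\mathbb E_{p'}T_p\Big|_{p'=p}\leqslant-p^2v'(p).
$$
As $-p^2v'=\sigma^2-2p\sigma\sigma'$, we obtain
$$
\varepsilon_0\leqslant\frac3\sigma-\frac{4p\sigma'}{\sigma^2}\leqslant4\Bigl(\frac p\sigma\Bigr)'.
$$
On the other hand, (3) and the inequality $(D_if)^2\leqslant D_if$ give
$$
\mathbb E(Z^3)=p\sum_i\mathbb E\bigl[u_i\bigl(2ZD_if+(D_if)^2\bigr)\bigr]\leqslant-2\sigma^3\gamma+\sigma^2.
$$
This says that $\varepsilon_0\leqslant2/\sigma-\mathbb E(W^3)$. $\square$

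For a function $h$ on $\mathbb R$, introduce the random variable
$$
\mathcal Th=\frac p{\sigma^2}\sum_iu_iD_if\int_0^1h\Bigl(W+\frac{tD_if}\sigma\Bigr)dt.
$$
It equals $\tau$ times an average of $h$ over $[W,W+1/\sigma]$. For absolutely continuous $H$, formula (3) reads
$$
\mathbb E[WH(W)]=\mathbb E(\mathcal TH').\tag{6}
$$
If $H'$ is $2$-Lipschitz, then $|\mathcal TH'-\tau H'(W)|\leqslant\tau/\sigma$. Lemma 1.1(b) then gives
$$
\bigl|\mathbb E[H'(W)-WH(W)]\bigr|\leqslant|\operatorname{Cov}(H'(W),\tau)|+\sigma^{-1}\leqslant\varepsilon_0.\tag{7}
$$
This proves that $d_W\leqslant\varepsilon_0$.

Lemma 1.1(b) does not apply to discontinuous test functions. To reach them we insert in (6) the weight
$$
U=\min\{\tau-1,1\}\in[-1,1].
$$
We have $D_i(H(W)U)=U\,D_i(H(W))+H(W+D_if/\sigma)\,D_iU$ and $|D_iU|\leqslant-D_i\tau$. Moreover $\frac p\sigma\sum_i\mathbb E[-u_iD_i\tau]=\gamma$ by (3). Applying (3) to $f$ and $H(W)U$, we therefore get
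$$
\bigl|\mathbb E[U\,WH(W)]-\mathbb E[U\,\mathcal TH']\bigr|\leqslant\gamma\sup|H|.\tag{8}
$$

LEMMA 1.2. – *The variable $(\tau-1)U$ is nonnegative, and*
$$
|\mathbb EU|\leqslant\mathbb E|\tau-1-U|\leqslant\mathbb E[(\tau-1)U]=O(\varepsilon_0).
$$

*Proof.* – The two inequalities follow from $\mathbb E\tau=1$ and $\tau-1-U=(\tau-2)_+\leqslant(\tau-1)U$.

For the last estimate, take $H=\tanh$ and $\varphi(w)=H'(w)-wH(w)$. Then $H'$ is $2$-Lipschitz and $\varphi$ is Lipschitz. By (8), $\mathbb E[U(\tau H'(W)-WH(W))]=O(\varepsilon_0)$, that is,
$$
\mathbb E[(\tau-1)U\,H'(W)]=-\mathbb E[U\varphi(W)]+O(\varepsilon_0).
$$
Both $U$ and $(\tau-1)U$ are $2$-Lipschitz functions of $\tau\geqslant0$. By Lemma 1.1(b), each of the two expectations factorises up to $O(\gamma)$. Since $|\mathbb E\varphi(W)|\leqslant\varepsilon_0$ by (7), we find that
$$
\mathbb E[(\tau-1)U]\;\mathbb EH'(W)=O(\varepsilon_0).
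$$
Finally, $\mathbb EH'(W)\geqslant\frac34\cosh(2)^{-2}$ by Chebyshev's inequality. $\square$

We now treat two cases together.

- (A) $\widetilde W=W$ and $g=\mathbf 1_{(-\infty,y]}$.
- (B) $f$ is integer valued, $g$ is any measurable function into $[0,1]$, and $\widetilde W=W+V/\sigma$, where $V$ is uniform on $[0,1)$ and independent of $X$.

LEMMA 1.3. – *In both cases, let $H$ solve Stein's equation for $g$. Then, for $Y=1$ and for $Y=U$,*
$$
\mathbb E\bigl[Y\bigl(g(\widetilde W)-\mathbb Eg(\Gamma)\bigr)\bigr]=-\mathbb E\bigl[Y(\tau-1)H'(\widetilde W)\bigr]+O(\varepsilon_0).
$$

*Proof.* – By Stein's equation, the claim is that $\mathbb E[Y(\tau H'(\widetilde W)-\widetilde WH(\widetilde W))]=O(\varepsilon_0)$. By (6) and (8), we already know that $\mathbb E[Y(\mathcal TH'-WH(W))]=O(\gamma)$.

In case (B), $D_if\in\{0,1\}$, so $\mathcal TH'=\tau\,\mathbb E[H'(\widetilde W)\mid X]$. Moreover $|\widetilde WH(\widetilde W)-WH(W)|\leqslant2(1+|W|)/\sigma$. The claim follows.

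In case (A), apply (6) to the primitive $H_z$ of $\mathbf 1_{[z-1/\sigma,\,z+1/\sigma]}$ that vanishes at $z$. This gives
$$
\mathbb E[\tau\,\mathbf 1(z-1/\sigma\leqslant W\leqslant z)]\leqslant\mathbb E(\mathcal TH_z')=\mathbb E[WH_z(W)]\leqslant1/\sigma.
$$
The function $H'(w)=wH(w)+g(w)-\Phi(y)$ has total variation at most $3$. Hence
$$
\mathbb E|\mathcal TH'-\tau H'(W)|\leqslant\int\mathbb E[\tau\,\mathbf 1(z-1/\sigma\leqslant W\leqslant z)]\,|dH'|(z)\leqslant3/\sigma.\qquad\square
$$

We apply Lemma 1.3 twice. A second use of Stein's equation also serves to remove a square root in [14], on Wiener chaos.

First take $Y=U$. Since $|H'|\leqslant2$, Lemma 1.2 shows that $\mathbb E[Ug(\widetilde W)]=O(\varepsilon_0)$, uniformly over the test functions of the case considered. It follows that
$$
\mathbb E[UH'(\widetilde W)]=O(\varepsilon_0).
$$
Indeed, $\mathbb EU=O(\varepsilon_0)$. In case (B), $(H'+2)/4$ is itself a test function. In case (A), $H'$ is a bounded constant plus a signed mixture of test functions, of total mass at most $3$.

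Next take $Y=1$, and use Lemma 1.2 to replace $\tau-1$ by $U$. We get
$$
\mathbb Eg(\widetilde W)-\mathbb Eg(\Gamma)=-\mathbb E[UH'(\widetilde W)]+O(\varepsilon_0)=O(\varepsilon_0).
$$
Case (A) bounds $d_K$. Case (B) bounds $d_{TV}$, because $f(X)=\lfloor m+\sigma\widetilde W\rfloor$. Lemma 1.1(c) now gives the pointwise bounds. The averaged bounds follow from $\int_0^b(p/\sigma)'\,dp\leqslant b/\sigma(b)$. $\square$

*Proof of Corollary* 1.1. – The distances $d_W$ and $d_K$ are lower semicontinuous under convergence in law together with convergence of the first two moments. By Fatou's lemma, (2) is therefore preserved by such limits, taken at each value of the parameter.

Choose refining finite partitions whose cell counts together generate a sigma algebra for which $F$ is measurable. By martingale convergence in $L^2$, it suffices to treat the conditional expectation of $F(\eta_\theta)$ given the counts in finitely many cells $C_1,\dots,C_k$ of positive measure.

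This conditional expectation is $g(n_1,\dots,n_k)$, the mean of $F$ when $n_j$ independent points of law $\nu(\cdot\mid C_j)$ are placed in each $C_j$. It does not depend on $\theta$. Its increments lie in $[0,1]$ and are nonincreasing in every $n_j$. Take disjoint sets $E_j$ of size $\lfloor n\nu(C_j)\rfloor$. Then $A\mapsto g(|A\cap E_1|,\dots,|A\cap E_k|)$ satisfies (H). Apply (2) on $(0,b/n)$, put $p=\theta/n$, and let $n\to\infty$. The moments converge because $g$ is Lipschitz. $\square$

## 2. Laplace transform estimates and deviations

We keep hypothesis (H) and the notation $v(p)=\sigma^2(p)/p$. For real $\lambda$, put
$$
\Lambda(\lambda)=\log\mathbb E_p\,e^{\lambda Z},\qquad p_\lambda=\frac{pe^\lambda}{q+pe^\lambda}.
$$
The whole Laplace transform is controlled by the variance as a function of the density.

THEOREM 2.1. – *Assume* (H). *For every $p\in(0,1)$ and every real $\lambda$,*
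$$
\lambda\,p\,v(p_\lambda)\leqslant\Lambda'(\lambda)\leqslant(e^\lambda-1)\,\sigma^2(p).
$$

COROLLARY 2.1. – *Under* (H), *for every $p$ and every $x\geqslant0$,*
$$
\mathbb P(Z\geqslant x)\leqslant\exp\Bigl(-\frac{x^2}{2(\sigma^2+x/3)}\Bigr),\qquad\mathbb P(Z\leqslant-x)\leqslant\exp\Bigl(-\frac{x^2}{2p\,v(p_{-x/\sigma^2})}\Bigr).
$$

The first of these inequalities is a discrete counterpart of the bounds in [18]. At typical densities, both tails can be estimated with a small relative error.

THEOREM 2.2. – *Assume* (H), *and let $b\in(0,1)$ and $\delta\in(0,1/2]$. For all $p\in(0,b]$ outside a set of Lebesgue measure at most $20b/(\delta\sigma(b))$,*
$$
\Bigl|\log\mathbb E\,e^{tW}-\frac{t^2}2\Bigr|\leqslant\frac{\delta|t|^3}3,\qquad|t|\leqslant\frac1\delta,\tag{9}
$$
*and*
$$
\Bigl|\frac{\mathbb P(\pm W>x)}{1-\Phi(x)}-1\Bigr|\leqslant K\delta\,(1+x)\Bigl(x^2+\log\frac1\delta\Bigr),\qquad0\leqslant x\leqslant\delta^{-1/3}.\tag{10}
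$$

*Remark* 2.1. – Take $\delta=M/\sigma(b)$ with $M$ fixed, and let $\sigma(b)\to\infty$. Outside a proportion $20/M$ of the densities, the tails are equivalent to Gaussian tails for $x=o(\sigma(b)^{1/3})$. For $f=S$ this is Cramér's range $o(N^{1/6})$, which cannot be enlarged when $p\neq1/2$. The error term in (10) has the same form as those obtained by Fang and Koike [8] for other models.

For a function $F$ on $\{0,1\}^N$, write $\mathbb E^FG=\mathbb E_p(e^FG)/\mathbb E_p(e^F)$. We compare such tilted measures with changes of density.

LEMMA 2.1. – *If $\alpha\leqslant\Delta_iF\leqslant\beta$ for all $i$, and $G$ is nonincreasing, then*
$$
\mathbb E_{p_\beta}G\leqslant\mathbb E^FG\leqslant\mathbb E_{p_\alpha}G.
$$

*Proof.* – With respect to $\mathbb P_{p_\beta}$, the tilted measure has a density proportional to $e^{F-\beta S}$, which is nonincreasing. With respect to $\mathbb P_{p_\alpha}$, its density is proportional to $e^{F-\alpha S}$, which is nondecreasing. Apply Harris' inequality under each of these product measures. $\square$

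*Proof of Theorem* 2.1 *and of its corollary.* – By (3),
$$
\Lambda'(\lambda)=\mathbb E^{\lambda f}\Bigl[p\sum_iu_i\bigl(e^{\lambda D_if}-1\bigr)\Bigr].
$$
For $a\in[0,1]$, convexity gives $\lambda a\leqslant e^{\lambda a}-1\leqslant(e^\lambda-1)a$. Therefore
$$
\lambda\,\mathbb E^{\lambda f}T_p\leqslant\Lambda'(\lambda)\leqslant(e^\lambda-1)\,\mathbb E^{\lambda f}T_p.
$$
By Lemmas 2.1 and 1.1(a), $pv(p_\lambda)\leqslant\mathbb E^{\lambda f}T_p\leqslant\sigma^2$ when $\lambda\geqslant0$, and the reverse inequalities hold when $\lambda\leqslant0$. The theorem follows in both cases.

For $\lambda\geqslant0$ we get $\Lambda(\lambda)\leqslant\sigma^2(e^\lambda-1-\lambda)$, which gives the upper tail as in Bernstein's inequality. For the lower tail, put $w=pv(p_{-x/\sigma^2})\geqslant\sigma^2$. Then $\Lambda(\lambda)\leqslant w\lambda^2/2$ on $[-x/\sigma^2,0]$, and we apply Markov's inequality with $\lambda=-x/w$. $\square$

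Call a density $p$ *regular* if $\delta\sigma(p)\geqslant1$ and
$$
\Bigl|\frac{v(p_s)}{v(p)}-1\Bigr|\leqslant\delta\sigma(p)|s|\qquad\text{whenever }|s|\leqslant\frac1{\delta\sigma(p)}.\tag{11}
$$

LEMMA 2.2. – *The densities in $(0,b]$ that are not regular form a set of measure at most $20\ell$, where $\ell=b/(\delta\sigma(b))$.*

*Proof.* – We may assume that $\delta\sigma(b)\geqslant1$. As $v$ is nonincreasing, $\sigma(p)\geqslant\sigma(b)\sqrt{p/b}$. Hence $\delta\sigma(p)<1$ forces $p<\ell$.

Suppose now that $\delta\sigma(p)\geqslant1$ and that (11) fails at some $s$. Let $I$ be the interval with end points $p$ and $p_s$. Since $|s|\leqslant1$ and $p/\sigma(p)$ is nondecreasing, $|I|\leqslant2p|s|\leqslant2\ell$. So $I\subset(0,b]$ unless $p>b-2\ell$.

The function $h=v^{-1/2}$ is nondecreasing. For $y\in[0,1]$ and $r>0$, the inequality $|r-1|>y$ implies $|r^{-1/2}-1|\geqslant y/4$. Consequently
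$$
\int_Ih'\geqslant\frac{h(p)\,\delta\sigma(p)|s|}4=\frac{\delta\sqrt p\,|s|}4\geqslant\frac{\delta|I|}{8\sqrt b}.
$$
The weak type inequality for the uncentred maximal function on the line holds with constant $2$. So the union of all intervals $I\subset(0,b]$ with this property has measure at most $16\sqrt b\,h(b)/\delta=16\ell$. The three contributions add up to at most $19\ell$. $\square$

At a regular density, Stein's identity holds approximately at every location and at every scale larger than $\delta$. For a locally Lipschitz function $k$ with primitive $H$, put
$$
\mathcal E(k)=\mathbb E[WH(W)-k(W)].
$$
As $\mathbb EW=0$, this does not depend on the choice of $H$, and it is linear in $k$.

LEMMA 2.3. – *Let $p$ be regular and $0<\kappa\leqslant1/(3\delta)$. Let $k$ and $w>0$ be locally Lipschitz, with $|k|\leqslant w$, $|k'|\leqslant\kappa w$ and $|w'|\leqslant\kappa w$. Then*
$$
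|\mathcal E(k)|\leqslant10\,\delta\kappa\,\mathbb Ew(W).
$$

*Proof.* – Let $\psi>0$ satisfy $|\psi'|\leqslant3\kappa\psi$. Then $|\Delta_i\log\psi(W)|\leqslant3\kappa/\sigma\leqslant1/(\delta\sigma)$. Lemma 2.1, Lemma 1.1(a) and (11) give
$$
|\mathbb E[\psi(W)(\tau-1)]|\leqslant3\delta\kappa\,\mathbb E\psi(W).
$$
Taking $\psi=2w\pm k$ and subtracting, we obtain $|\mathbb E[k(W)(\tau-1)]|\leqslant6\delta\kappa\,\mathbb Ew(W)$. Taking $\psi=w$, we obtain $\mathbb E[\tau w(W)]\leqslant2\mathbb Ew(W)$. Since $1/\sigma\leqslant\delta$, we also have
$$
|\mathcal Tk-\tau k(W)|\leqslant\frac\kappa\sigma\,e^{\kappa/\sigma}\,\tau w(W)\leqslant2\delta\kappa\,\tau w(W).
$$
The lemma now follows from (6). $\square$

*Proof of Theorem* 2.2. – By Lemma 2.2 we may take $p$ regular. For $|\lambda|\leqslant1/(\delta\sigma)\leqslant1$, Theorem 2.1 and (11) give $|\Lambda'(\lambda)-\lambda\sigma^2|\leqslant\delta\sigma^3\lambda^2$. Integrating proves (9).

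The proof of (10) uses only (9) and Lemma 2.3. Both are unchanged when $W$ is replaced by $-W$, so it suffices to treat the upper tail. We may assume that $\delta$ is smaller than any fixed constant, since otherwise (10) holds by enlarging $K$.

Put $L(t)=\log\mathbb Ee^{tW}$ and $Y=W-x$. Let $\mathbb P'$ have density $\omega=e^{xW-L(x)}$, and let
$$
\rho=\sup_y|\mathbb P'(Y\leqslant y)-\Phi(y)|.
$$
By (9), $\mathbb E'e^{\pm Y}=e^{L(x\pm1)-L(x)\mp x}=O(1)$. Hence $\mathbb E'|Y|=O(1)$.

Fix $y$ and a small absolute constant $c\leqslant1/6$. Put $\kappa_j=2^j(1+x)$, and let $J$ be the largest integer with $\kappa_J\leqslant c/\delta$. For small $\delta$ we have $0\leqslant J\leqslant\log_2(1/\delta)$. Consider the ramps
$$
r_j(z)=\min\{1,\kappa_j(z-y)_+\},
$$
and let $H$ solve Stein's equation for $r_J$. Regard $\omega$ and $Y$ as functions of $W$, and let $k$ be the derivative of $\omega H(Y)$. Then $\mathbb E'r_J(Y)-\mathbb Er_J(\Gamma)=-\mathcal E(k)$, and
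$$
k=\omega\bigl[(x+Y)H(Y)+r_0(Y)-\mathbb Er_J(\Gamma)\bigr]+\sum_{j<J}\omega\,(r_{j+1}-r_j)(Y).
$$

We apply Lemma 2.3 to each term. For the first, take $\kappa=1+x$ and $w=3\omega(1+x+|Y|)$. Its contribution is $O(\delta(1+x)^2)$.

The function $r_{j+1}-r_j$ is bounded by $1$, is $\kappa_j$-Lipschitz, and vanishes outside $[y,y+1/\kappa_j]$. For the corresponding term, take $\kappa=2\kappa_j$ and $w=\omega\,e^{1-\kappa_j|Y-y|}$. Comparison with $\Gamma$ gives $\mathbb E'e^{-\kappa_j|Y-y|}\leqslant1/\kappa_j+2\rho$. So this term contributes $O(\delta+\delta\kappa_j\rho)$.

Replacing $r_J$ by an indicator function costs at most $1/\kappa_J\leqslant2\delta/c$. Summing over $j$ and taking the supremum over $y$, we obtain
$$
\rho\leqslant O\bigl(\delta(1+x)^2+\delta J+c\rho\bigr)+2\delta/c,
$$
where the implied constant does not depend on $c$. Choosing $c$ small enough yields $\rho=O(\delta(x^2+\log(1/\delta)))$.

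Finally,
$$
\mathbb P(W>x)=e^{L(x)-x^2}\,\mathbb E'\bigl[e^{-xY}\mathbf 1(Y>0)\bigr].
$$
The function $z\mapsto e^{-xz}\mathbf 1(z>0)$ has total variation at most $2$. Its Gaussian mean is $e^{x^2/2}(1-\Phi(x))$, which is at least a constant times $(1+x)^{-1}$. Hence
$$
\frac{\mathbb P(W>x)}{1-\Phi(x)}=e^{L(x)-x^2/2}\bigl(1+O((1+x)\rho)\bigr).
$$
Together with (9), this gives (10). $\square$

## 3. Extension to non-monotone functions

We now let the first differences change sign, as those of the cut function of a graph do. The kernel and the function $v$ are then no longer monotone. We will dominate the kernel by a monotone function instead.

THEOREM 3.1. – *Assume that $|\Delta_if|\leqslant1$ and $\Delta_i\Delta_jf\leqslant0$ for all $i,j$. Then, for every $s>0$,*
$$
\int_{\{p\,:\,\sigma(p)\geqslant s\}}d_W(p)^{2/5}\,dp\leqslant300\,s^{-2/5}.
$$
*In particular, for every $M>0$, the densities at which $\sigma(p)\geqslant s$ and $d_W(p)>M/s$ form a set of measure at most $300M^{-2/5}$.*

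Changing $f$ into $-f$ gives the same statement for supermodular functions. The next result is written in the normalisation of [3].

THEOREM 3.2. – *Let $B>0$ and $C,\zeta\geqslant0$. Assume that, for all $i,j$,*
$$
|\Delta_if|\leqslant\frac B{\sqrt N},\qquad\Delta_i\Delta_jf\leqslant\frac C{N^{3/2-\zeta}}.
$$
*Then, for every real $\lambda$,*
$$
\int_0^1\Bigl|\log\mathbb E_p\,e^{\lambda Z}-\frac{\lambda^2}2\sigma^2(p)\Bigr|\,dp\leqslant|\lambda|^3\Bigl(\frac{B^3}{4\sqrt N}+\frac{B^2C}{6N^{1/2-\zeta}}\Bigr).
$$

*Remark* 3.1. – The error has the same order as in [3, Theorem 1.1]. The hypothesis there ranges over all substitutions of the coordinates, so on $\{0,1\}^N$ it bounds $|\Delta_i\Delta_jf|$. Here the negative second differences may be as large as the first differences, and the price is an average over $p$. The critical exponent is still $\zeta=1/2$, as shown by $g(S/\sqrt N)$ with the function $g$ of Remark 1.3.

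In both proofs we put
$$
a_i=\Delta_if,\qquad u_i=R_pa_i,\qquad T=pq\sum_ia_iu_i,
$$
so that $\mathbb ET=\sigma^2$ by (3).

*Proof of Theorem* 3.1. – Let $\Psi(a,u)=2(a+u)r$, where $r=\sqrt{a^2+u^2}$. This function is of class $C^1$, and
$$
\partial_a\Psi=2(2a^2+au+u^2)/r\geqslant r.
$$
Likewise $\partial_u\Psi\geqslant r$. Hence $\Psi$, $\Psi\pm au$ and $\Psi-a|a|/2$ are nondecreasing in each variable. Put
$$
G_p=\sum_i\Psi(a_i,u_i),\qquad\mu(p)=\mathbb E_pG_p,\qquad Q=\sum_i\mathbb E(a_i^2),\qquad I=-\operatorname{Cov}(S,G_p).
$$
As in Lemma 1.1, $G_p$ is nonincreasing in $x$ and in $p$. Therefore $\mu$ is nonincreasing, and (4) gives the first inequality in
$$
0\leqslant I\leqslant pq\,|\mu'(p)|,\qquad|\mu|\leqslant6Q.\tag{12}
$$
The bound on $|\mu|$ holds because $|\Psi|\leqslant2\sqrt2\,r^2$ and $R_p$ is a contraction of $L^2$.

Let $H'$ be $2$-Lipschitz. Then $|\Delta_i(H(W))-H'(W)a_i/\sigma|\leqslant a_i^2/\sigma^2$. As $|u_i|\leqslant1$, formula (3) gives
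$$
\bigl|\mathbb E[H'(W)-WH(W)]\bigr|\leqslant\sigma^{-2}|\operatorname{Cov}(H'(W),T)|+pqQ\,\sigma^{-3}.
$$
Apply (5) with $F^*=2S/\sigma$ and $G^*=-pqG_p$. We obtain
$$
d_W\leqslant pq\,(Q+2I)\,\sigma^{-3}.\tag{13}
$$

We next bound $\sigma$ from below. This step expresses a form of noise stability; compare [6]. For real $\alpha\geqslant\beta$ we have $(\alpha-\beta)^2\leqslant2(\alpha|\alpha|-\beta|\beta|)$. Hence $(\Delta_ja_i)^2\leqslant-4\Delta_j\Psi(a_i,u_i)$, and by (4),
$$
pq\sum_{i,j}\mathbb E\bigl[(\Delta_ja_i)^2\bigr]\leqslant4I.
$$
Put $c_A=\sum_i[\mathbb E(a_ie_A)]^2$. Then
$$
\sum_Ac_A=Q,\qquad\sum_A|A|\,c_A\leqslant4I,\qquad\sum_A\frac{c_A}{1+|A|}=\frac{\sigma^2}{pq}.
$$
These relations and the Cauchy–Schwarz inequality yield
$$
\frac{pqQ^2}{Q+4I}\leqslant\sigma^2\leqslant pqQ.
$$
Inserting the lower bound in (13) gives
$$
d_W^{2/5}\leqslant(pqQ)^{-1/5}\,(1+4I/Q).
$$

On the set $\{\sigma\geqslant s\}$ we have $pqQ\geqslant s^2$. By (12), on this set,
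$$
d_W^{2/5}\leqslant s^{-2/5}+4|\mu'|\,Q^{-6/5}\leqslant s^{-2/5}+4|\mu'|\max\{s^2,|\mu|/6\}^{-6/5}.
$$
Since $\mu$ is monotone, the integral of the last term over $p$ is at most
$$
4\int_{\mathbb R}\max\{s^2,|y|/6\}^{-6/5}\,dy=288\,s^{-2/5}.
$$
This proves the first statement. The second follows from Markov's inequality. $\square$

*Proof of Theorem* 3.2. – After rescaling, we have $|a_i|\leqslant1$ and $\Delta_ja_i\leqslant\eta$, where $\eta=CN^{\zeta-1}/B$. We must then show that
$$
\int_0^1\Bigl|\Lambda(\lambda)-\frac{\lambda^2\sigma^2}2\Bigr|\,dp\leqslant|\lambda|^3N\Bigl(\frac14+\frac{\eta N}6\Bigr).\tag{14}
$$
By the bounded differences inequality [12], both $\Lambda(\lambda)$ and $\lambda^2\sigma^2/2$ lie in $[0,\lambda^2N/8]$. So we may assume that $|\lambda|\leqslant1$.

Put $a_i^*=a_i-2\eta S$, so that $|\Delta_ja_i|\leqslant-\Delta_ja_i^*$. As $R_p$ preserves monotonicity, we also have $|\Delta_ju_i|\leqslant-\Delta_jR_pa_i^*$. Let
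$$
T^*=pq\sum_i(a_i^*+R_pa_i^*),\qquad\mu(p)=\sum_i\mathbb E_pa_i^*.
$$
Since $|a_i|$ and $|u_i|$ are at most $1$, both $T^*+T$ and $T^*-T$ are nonincreasing. The function $\mu$ is nonincreasing, with total decrease at most $2N(1+\eta N)$.

Write $p_\pm=p_{\pm|\lambda|}$. By Lemma 2.1, the means of $T^*\pm T$ under $\mathbb E^{\lambda f}$ and under $\mathbb E$ lie between their means under $\mathbb E_{p_+}$ and $\mathbb E_{p_-}$. As $T$ is half the difference of these two functions,
$$
|\mathbb E^{\lambda f}T-\sigma^2|\leqslant\mathbb E_{p_-}T^*-\mathbb E_{p_+}T^*\leqslant2pq\,[\mu(p_-)-\mu(p_+)].
$$
The last step uses the identity $\mathbb E_{p'}R_pG=\int_0^1\mathbb E_{sp'+(1-s)p}G\,ds$.

Next, $|\Delta_i(e^{\lambda Z})-\lambda a_ie^{\lambda Z}|\leqslant\lambda^2e^{\lambda Z}$. By (3), it follows that $|\Lambda'(\lambda)-\lambda\mathbb E^{\lambda f}T|\leqslant\lambda^2N/4$. Therefore
$$
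|\Lambda'(\lambda)-\lambda\sigma^2|\leqslant\frac{\lambda^2N}4+2|\lambda|\,pq\,[\mu(p_-)-\mu(p_+)].
$$
In the variable $y=\log(p/q)$, we have $dp=pq\,dy$, and $p_\pm$ corresponds to $y\pm|\lambda|$. Moreover $(pq)^2\leqslant1/16$, and
$$
\int_{\mathbb R}[\mu(p_-)-\mu(p_+)]\,dy\leqslant4|\lambda|N(1+\eta N).
$$
Hence
$$
\int_0^1|\Lambda'(\lambda)-\lambda\sigma^2|\,dp\leqslant\lambda^2N\Bigl(\frac34+\frac{\eta N}2\Bigr).
$$
Integrating in $\lambda$ gives (14). $\square$

## Conclusion

For a function of i.i.d. bits with bounded first differences, a sign condition on the second differences forces Gaussian fluctuations wherever the variance is large, outside a small set of densities. In the monotone case, the averaged Berry–Esseen bound and the range of normal tail approximation have the same order as for a sum.

Several questions remain open. We do not know whether the logarithm in (10) is needed, or whether the exponent $2/5$ in Theorem 3.1 can be raised to $1$. Our proofs also use independence in an essential way, and do not cover the Markov chains considered in [3].

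## REFERENCES

[1] M.-F. Balcan, N.J.A. Harvey, Submodular functions: learnability, structure, and optimization, arXiv:1008.2159.

[2] S. Boucheron, G. Lugosi, P. Massart, A sharp concentration inequality with applications, Random Structures Algorithms 16 (2000) 277–292.

[3] O. Catoni, Laplace transform estimates and deviation inequalities, Ann. Inst. H. Poincaré Probab. Statist. 39 (2003) 1–26.

[4] S. Chatterjee, A new method of normal approximation, Ann. Probab. 36 (2008) 1584–1610.

[5] L.H.Y. Chen, L. Goldstein, Q.-M. Shao, Normal Approximation by Stein's Method, Springer, 2011.

[6] M. Cheraghchi, A. Klivans, P. Kothari, H.K. Lee, Submodular functions are noise stable, arXiv:1106.0518.

[7] P. Eichelsbacher, B. Rednoß, C. Thäle, G. Zheng, A simplified second-order Gaussian Poincaré inequality in discrete setting with applications, arXiv:2108.05216.

[8] X. Fang, Y. Koike, From $p$-Wasserstein bounds to moderate deviations, arXiv:2205.13307.

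[9] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

[10] G. Last, G. Peccati, M. Schulte, Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization, Probab. Theory Related Fields 165 (2016) 667–723.

[11] A. Maurer, A Bernstein-type inequality for functions of bounded interaction, arXiv:1701.06191.

[12] C. McDiarmid, On the method of bounded differences, in: Surveys in Combinatorics, Cambridge University Press, 1989, pp. 148–188.

[13] C.M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74 (1980) 119–128.

[14] I. Nourdin, G. Peccati, The optimal fourth moment theorem, Proc. Amer. Math. Soc. 143 (2015) 3123–3133.

[15] I. Nourdin, G. Peccati, G. Reinert, Stein's method and stochastic analysis of Rademacher functionals, Electron. J. Probab. 15 (2010) 1703–1742.

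[16] I. Nourdin, G. Peccati, X. Yang, Restricted hypercontractivity on the Poisson space, arXiv:1904.08211.

[17] M.D. Penrose, A central limit theorem with applications to percolation, epidemics and Boolean models, Ann. Probab. 29 (2001) 1515–1546.

[18] K. Tanguy, Improved one-sided deviation inequalities under regularity assumptions for product measures, ESAIM Probab. Stat. 23 (2019) 979–990.

[19] T. Trauthwein, J.E. Yukich, Second-order Poincaré inequalities and localization on the Poisson space, arXiv:2605.23292.
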